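\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[1]{\langle #1 \rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\soft}{soft}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}

\title{Exact Recovery of Typical Sparse Signals\\ from a Constant Fraction of Adversarial Noise}
\author{Claude}
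\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Abstract}
A signal of length $n$ that is $k$-sparse in the Fourier basis can be recovered after an adversary changes $t$ of its entries if $kt$ is a small multiple of $n$. In the worst case this order cannot be improved. Dhaliwal and Hambrook \cite{DH} suggested that most signals may tolerate much larger attacks. We prove that typical signals with $k$ as large as $n^{1-\gamma}$ can be recovered in polynomial time after an adversary, who knows both the signal and the algorithm, changes a constant fraction of the entries. The result holds for every unitary transform with entries of size $O(n^{-1/2})$ and every sparse spectrum with independent symmetric coefficients. All changes larger than a polynomially small fraction of a typical entry are removed exactly. Smaller changes, dense noise, and the tail of a compressible signal cost a constant times their $\ell_2$-norm. Neither Iterative Hard Thresholding (IHT) nor Basis Pursuit (BP), with any weight, has this property.

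\section{Introduction}
Suppose that a signal is sparse in the frequency domain and that an adversary overwrites some of its entries. How many overwritten entries can an efficient algorithm repair? This question is the basis of the defense against $\ell_0$-norm attacks on neural networks that was proposed in \cite{BMV} and developed in \cite{DH}. For a $k$-sparse signal of length $n$, the guarantees in those papers allow $t=O(n/k)$ changes. The restriction comes from the uncertainty principle \cite{DS}: a Dirac comb with $k$ frequencies has only $n/k$ non-zero entries, and the adversary can erase all of them.

Combs are exceptional signals. In the experiments of \cite{DH}, recovery continued to work well outside the proven range. The authors suggested that this reflects the behavior of the restricted isometry property on most vectors, and left the analysis open. The difficulty is that a typical signal can still face an exceptional attack. The adversary may add a vector that is sparse in both domains, so that the corrupted signal again has a sparse spectrum. The algorithm must then decide which of the frequencies are false.

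We show that this can be done when $k$ is nearly linear and $t$ is linear in $n$. The contributions are the following.
\begin{enumerate}
\item We give a polynomial time algorithm that recovers typical signals of sparsity $n^{1-\gamma}$ exactly from every attack on a constant fraction of the entries, provided the individual changes are not polynomially small.
\item We show that the same algorithm has polynomially small relative error against all attacks on that many entries, and that it is stable under additional $\ell_2$-norm and $\ell_\infty$-norm noise.
\item We give explicit attacks showing that IHT and BP do not satisfy such guarantees.
\end{enumerate}

Section \ref{main} describes the setting, states the results, and discusses earlier work. Section \ref{rip} collects properties of typical supports. Sections \ref{cd} and \ref{sd} analyze the two procedures that remove false frequencies, and Section \ref{rec} combines them to prove the main theorem. Section \ref{bp} treats IHT and BP, and Section \ref{conc} concludes.

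\subsection*{Notation}
We write $[n]=\{1,\dots,n\}$ and $\overline S$ for the complement of a set $S$. For a vector $v$, the vector $v_S$ agrees with $v$ on $S$ and is zero elsewhere, $\|v\|_0$ counts the non-zero entries, and $v_{h(t)}$ keeps $t$ entries of largest modulus. For real $s$ and $\theta>0$, let $\clip_\theta(s)=\max(-\theta,\min(s,\theta))$ and $\soft_\theta(s)=s-\clip_\theta(s)$. These maps act entrywise on vectors and functions. $\Proj_{\mathcal C}$ is the Euclidean projection onto a closed convex set $\mathcal C$. It does not increase the distance to any point of $\mathcal C$.

Functions are defined on finite sets with the uniform probability measure $\mu$, and their integrals, inner products, and $L^q$-norms refer to $\mu$. The unadorned norm $\|\cdot\|$ is the $\ell_2$-norm of a vector, the $L^2$-norm of a function, or the operator norm. We write
\[
\ex_\theta(f)=\|(|f|-\theta)_+\|
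\]
for the distance from $f$ to the functions bounded by $\theta$. Thus $\ex_{\theta+\theta'}(f+f')\le\ex_\theta(f)+\ex_{\theta'}(f')$. For a random variable $Y$ we write $\|Y\|_{(r)}=(\E|Y|^r)^{1/r}$.

\section{Main Results}\label{main}

\subsection{Compressive Recovery Defense}
Let $F\in\C^{n\times n}$ be unitary with $|F_{ij}|^2\le c/n$. The Fourier, cosine, sine, and Hadamard transforms are examples. We observe
\[
y=F\hat x+e+\nu,
\]
where $\hat x$ is sparse, $e$ is an $\ell_0$-norm attack, and $\nu$ is an arbitrary vector. The Compressive Recovery Defense of \cite{BMV,DH} computes an estimate $x^\#$ of $\hat x$ and passes $Fx^\#$ to a classifier. The vector $\nu$ accounts for the tail of a compressible signal and for attacks bounded in $\ell_2$-norm or $\ell_\infty$-norm.

\begin{defn}
A random vector $\hat x\in\C^n$ is a \emph{$(\gamma,R)$-signal} if its entries are independent, each $\hat x_\omega$ has the same distribution as $-\hat x_\omega$ and is non-zero with probability at most $n^{-\gamma}$, and $\E\|\hat x\|_2^2\le R^2$.
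\end{defn}

The entries need not be identically distributed, and there is no lower bound on the non-zero magnitudes. The expected sparsity can be as large as $n^{1-\gamma}$. When $\E\|\hat x\|_2^2=R^2$, the entries of $F\hat x$ have root mean square $R/\sqrt n$. The adversary chooses $e$ and $\nu$ after seeing $\hat x$ and has unlimited computational power.

\subsection{Results}

\begin{theorem}[Exact recovery]\label{thm:main}
Let $c\ge1$, $0<\gamma\le 1/2$, and $\beta=\gamma^2/30000$. There are constants $\rho,C>0$, depending only on $c$ and $\gamma$, such that the following holds for all large $n$. Let $F$ be unitary with $|F_{ij}|^2\le c/n$ and let $\hat x$ be a $(\gamma,R)$-signal. With probability at least $1-C/n$ over $\hat x$, simultaneously for all $T\ge1$, all $\nu\in\C^n$, and all $e\in\C^n$ with
\begin{equation}\label{attack}
\|e\|_0\le\rho n,\qquad |e_i|\ge n^{-\beta}\frac{R}{\sqrt n}\quad\text{for } i\in\supp(e),
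\end{equation}
the output $x^\#$ of Algorithm \ref{alg:rec} on $y=F\hat x+e+\nu$ satisfies
\begin{equation}\label{mainbound}
\|x^\#-\hat x\|_2\le 30\|\nu\|_2+2^{-T}R .
\end{equation}
The algorithm is deterministic, uses only $y,F,c,\gamma,R,T$, and runs in time polynomial in $n$ and $T$.
\end{theorem}

In particular, the estimates converge geometrically to $\hat x$ when $\nu=0$. As is usual for BP, we work with real arithmetic and treat convex programs as solved exactly. All of ours are semidefinite programs of polynomial size.

The second condition in \eqref{attack} permits changes that are far smaller than the entries of the signal. It holds automatically for large $n$ if $R=O(\sqrt n)$ and the attack moves pixels on a fixed grid of gray levels. For a general attack, we can transfer the entries that violate it from $e$ to $\nu$. This gives the next statement.

\begin{corollary}[Arbitrary attacks]\label{cor:all}
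On the event of Theorem \ref{thm:main}, for every $\nu$ and every $e$ with $\|e\|_0\le t\le\rho n$,
\[
\|x^\#-\hat x\|_2\le 30\|\nu\|_2+30\,n^{-\beta}\sqrt{t/n}\,R+2^{-T}R .
\]
\end{corollary}

An attack whose entries are as large as those of the signal has norm $\sqrt{t/n}\,R$. The corollary reduces this by a power of $n$. Our last result shows that the algorithms analyzed in \cite{BMV,DH} do not suffice.

\begin{theorem}[Failure of BP and IHT]\label{thm:bp}
Let $t\le n$ be powers of two and let $F$ be the Fourier or Walsh--Hadamard matrix. Let $\hat x$ be any vector with exactly $k$ non-zero entries, all of modulus one.
\begin{enumerate}
\item If $t\sqrt k\ge 2n$, then for every $\lambda>0$ there is a $t$-sparse $e$ such that, for $y=F\hat x+e$, every minimizer $z$ of $\|z\|_1+\lambda\|y-Fz\|_1$ has $\|z-\hat x\|_2\ge\|\hat x\|_2/2$.
\item If $k'\ge k+n/t$, there is a non-zero $t$-sparse $e$ such that $(k',t)$-IHT, as in \cite[Algorithm 1]{DH}, returns $\hat x+F^*e$ at every odd iteration.
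\end{enumerate}
In both cases the non-zero entries of $e$, if any, can be taken arbitrarily large.
\end{theorem}

\subsection{Comparison to Related Work}
Guarantees for all signals and all attacks go back to \cite{DS,DHuo}. They were extended to general pairs of dictionaries in \cite{SKPB} and applied to adversarial examples in \cite{BMV,DH}. They require $kt=O(n)$, so they allow only bounded $k$ when $t=\rho n$.

Much larger $k$ and $t$ are allowed in \cite{CR,NT,Li,PBS}, but there the efficient guarantees for errors at unknown positions require those positions or the error phases to be random. Chen and De \cite{CD} also give efficient algorithms for random outliers. For adversarial outliers they treat low-degree polynomials and signals with coefficients on a grid, by algorithms that are not computationally efficient. A constant fraction of adversarial errors can be corrected when the matrix itself is random \cite{Li,MT,KP}. Such a matrix has no vector that is sparse in both domains, so the attack of Theorem \ref{thm:bp} is not available. In Theorem \ref{thm:main} the matrix is fixed and the attack contains no randomness.

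Bourgain's $\Lambda(p)$ theorem \cite{Bou} shows that no signal on a typical frequency support is concentrated on a small fraction of the entries. It was applied to recovery from random erasures in \cite{IM}. We use it in the form proved in \cite{BIK}. It implies that the decomposition is unique among signals on such supports, but it does not provide a way to find it.

A natural approach is to search the span of the apparent frequencies for a sparse vector. In a random subspace, the methods of \cite{BKS} find a vector of constant density only up to dimension about $\sqrt n$. There is evidence that finding a planted $t$-sparse vector in dimension $k$ is hard when $kt\gg n^{3/2}$ \cite{MW}. Theorem \ref{thm:main} reaches $kt$ of order $n^{2-\gamma}$ because it also uses the apparent coefficients. We prove that a typical signal behaves like an independent Gaussian with respect to all the perturbations that the algorithm has to consider, even those chosen after the signal. The non-Gaussian part of the current estimate then points toward the attack.

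Several ingredients are borrowed. Measuring non-Gaussianity by the fourth cumulant or by a smooth nonlinearity is standard in independent component analysis \cite{Com,Hyv}. Our thin sets are a relative of the $B_2$ sets used in \cite{Rud}. Lemma \ref{lem:cum} uses Maurey's empirical method, as in \cite{RV}. The outer iteration follows \cite{BMV} and the approximate projections of \cite{HIS}. Reweighting under a spectral constraint is familiar from robust statistics \cite{DKK}.

\section{Restricted Isometry for Typical Supports}\label{rip}

We fix $c$ and $\gamma$. In Sections \ref{rip}--\ref{rec}, $C$ and implied constants depend only on $c$ and $\gamma$, and not on the later choice of $\rho$. We assume that $n$ is large, and ``with high probability'' means with probability at least $1-C/n$. Set
\[
\tau=\log n,\quad \eta=n^{-\gamma/2},\quad \Delta_0=n^{-\gamma/100},\quad a=n^{-\beta},\quad \epsilon=a^{30},\quad p=\frac2{1-\gamma},\quad p'=\frac2{1+\gamma}.
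\]
Then $2<p\le4$ and $\sqrt\eta\le\Delta_0^\gamma=\epsilon^{10}$.

It is convenient to work with real functions. On $[n]\times\{1,2\}$ define
\[
\phi_\omega(i,1)=\sqrt{2n}\,\re F_{i\omega},\qquad \phi_\omega(i,2)=\sqrt{2n}\,\im F_{i\omega}.
\]
These functions are orthonormal and bounded by $B=\sqrt{2c}$. For $q\in\R^n$ let $\Phi q=\sum_\omega q_\omega\phi_\omega$. Let $\Phi^*f=(\ip{f,\phi_\omega})_\omega$ and $\Phi_S^*f=(\Phi^*f)_S$. Until Section \ref{rec} all vectors and functions are real. We will use three elementary facts:
\begin{gather}
\|f\one_U\|\le\mu(U)^{\gamma/2}\|f\|_{L^p},\label{e1}\\
\|\min(f^2,|f|)\|_{L^{p'}}\le\|f\|^{1+\gamma},\label{e2}\\
\|f\|_{L^p}\le C\Delta\ \text{ and }\ \Delta\le\Delta_0\quad\Longrightarrow\quad \ex_{a^3}(f)\le a^3\Delta.\label{e3}
\end{gather}
The first is H\"older's inequality. The second holds because $\min(f^2,|f|)^{p'}\le f^2$. For the third, $\ex_\theta(f)^2\le\theta^{2-p}\|f\|_{L^p}^p$ and $p/2-1\ge\gamma$ give $\ex_{a^3}(f)\le C\Delta(\Delta_0/a^3)^\gamma\le C\epsilon^9\Delta$.

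\begin{lemma}\label{lem:bou}
Let $S$ contain each $\omega\in[n]$ independently with probability at most $n^{-\gamma}$. With high probability, for all $d$ supported on $S$ and all $f$,
\begin{equation}\label{lp}
\|\Phi d\|_{L^p}\le C\|d\|,\qquad \|\Phi_S^*f\|\le C\|f\|_{L^{p'}} .
\end{equation}
\end{lemma}
\begin{proof}
Bourgain's theorem, in the form of \cite[Theorem 1.1]{BIK}, states that a uniformly random subfamily of size $\lceil n^{2/p}\rceil$ of $n$ orthogonal functions bounded by one satisfies the first inequality with probability at least $1-1/n$, with a constant depending only on $p$. Here $n^{2/p}=n^{1-\gamma}$. We may enlarge $S$ so that all its inclusion probabilities equal $n^{-\gamma}$, and realize it as an initial segment of a random permutation. With high probability it lies in the first two blocks of length $\lceil n^{1-\gamma}\rceil$. Apply the theorem to the functions $\phi_\omega/B$ on each block. The second inequality is the dual of the first.
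\end{proof}

We cannot test \eqref{lp} efficiently, so we introduce a different property that we can enforce. From now on $1/\eta\le K\le n^2$.

\begin{defn}
A random set $S\subseteq[n]$ is \emph{$K$-random} if it contains each $\omega$ independently with probability $\delta_\omega\le\eta^2$, where $\sum_\omega\delta_\omega\le K/2$. With $\kappa=40B^2/\gamma$, a set $\Omega\subseteq[n]$ is \emph{$K$-thin} if $|\Omega|\le K$ and
\[
\sum_{\alpha,\omega\in\Omega,\ \alpha\ne\omega}\ip{f,\phi_\alpha\phi_\omega}^2\le\kappa\eta K\|f\|^2\quad\text{for all } f .
\]
\end{defn}

For a $K$-random set, the Cauchy--Schwarz and Bessel inequalities give
\begin{equation}\label{mean}
\sum_\omega\delta_\omega|\ip{f,\phi_\omega}|\le\eta\sqrt K\,\|f\| .
\end{equation}

\begin{lemma}\label{lem:thin}
A $K$-random set $S$ is $K$-thin with high probability.
\end{lemma}
\begin{proof}
Chernoff's bound gives $|S|\le K$ with high probability. Fix $P\subseteq[n]$ and condition on $S\setminus P$, assuming it has at most $K$ elements. For $\alpha\in P$ let $Z_\alpha$ be the operator with quadratic form $\sum_{\omega\in S\setminus P}\ip{f,\phi_\alpha\phi_\omega}^2$. Bessel's inequality, applied in $\omega$ and then in $\alpha$, gives
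\[
0\preceq Z_\alpha\preceq B^2I,\qquad \sum_{\alpha\in P}\delta_\alpha Z_\alpha\preceq B^2\eta^2KI .
\]
The matrix Chernoff bound \cite[Theorem 1.1]{Tro} implies that a sum of independent positive semidefinite $N\times N$ matrices of norm at most $1$, whose mean has norm at most $r_0\le r$, has norm at least $r$ with probability at most $N(3r_0/r)^r$. Take $r=10\eta K/\gamma\ge10/\gamma$. Then $\|\sum_{\alpha\in S\cap P}Z_\alpha\|\le B^2r$ except with probability $2n\eta^{r}\le2n^{-4}$.

Label $[n]$ by distinct elements of a binary vector space of size less than $2n$, and let $P$ range over the zero sets of all linear functionals. Each pair of distinct indices is separated by exactly half of these sets. Hence the quadratic form in the definition of thinness is four times the average over $P$ of the form of $\sum_{\alpha\in S\cap P}Z_\alpha$. A union bound finishes the proof.
\end{proof}

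For $v\in\R^n$, the procedure $\textsc{Prune}(v,K)$ minimizes $\sum_\omega(1-s_\omega)v_\omega^2$ over $s_\omega,s_{\alpha\omega}\in[0,1]$ subject to
\[
\sum_\omega s_\omega\le K,\qquad s_{\alpha\omega}\ge s_\alpha+s_\omega-1,\qquad \sum_{\alpha\ne\omega}s_{\alpha\omega}\,(\phi_\alpha\phi_\omega)\otimes(\phi_\alpha\phi_\omega)\preceq\kappa\eta KI,
\]
and returns $\Omega=\{\omega:s_\omega\ge3/4\}$.

\begin{lemma}\label{lem:prune}
The set $\Omega$ is $2K$-thin. If $u$ is supported on a $K$-thin set $S$, then $\|u_{\overline\Omega}\|\le3\|v-u\|$.
\end{lemma}
\begin{proof}
On $\Omega$ we have $s_\omega\ge3/4$ and $s_{\alpha\omega}\ge1/2$, which gives the first claim. The indicator of $S$ yields a feasible point, so $\|v_{\overline\Omega}\|^2/4\le\|v_{\overline S}\|^2\le\|v-u\|^2$. The triangle inequality gives the second claim.
\end{proof}

\begin{lemma}\label{lem:sub}
Let $S$ be $K$-random. With high probability, $\ex_\tau(\Phi q)\le\eta$ for every $q$ supported on $S$ with $\|q\|_\infty\le K^{-1/2}$.
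\end{lemma}
\begin{proof}
Let $Z$ be the supremum of $\sum_\omega(\one_{\omega\in S}-\delta_\omega)|\ip{f,\phi_\omega}|$ over $\|f\|_{L^1}\le1$. With independent random signs $\varepsilon_\omega$, symmetrization and the contraction principle \cite[Lemma 6.3 and Theorem 4.12]{LT} give
\[
\|Z\|_{(r)}\le4\Big\|\,\big\|\textstyle\sum_{\omega\in S}\varepsilon_\omega\phi_\omega\big\|_{L^\infty}\Big\|_{(r)} .
\]
For $r=\log n$ the right side is at most $C\sqrt{K\log n}$, by Bernstein's inequality at each of the $2n$ points. So $Z\le\tau\sqrt K$ with high probability. On this event, \eqref{mean} shows that $f=\soft_\tau(\Phi q)$ satisfies
\[
\|f\|^2+\tau\|f\|_{L^1}=\ip{f,\Phi q}\le K^{-1/2}\sum_{\omega\in S}|\ip{f,\phi_\omega}|\le\eta\|f\|+\tau\|f\|_{L^1}.\qedhere
\]
\end{proof}

\section{Cumulant Descent}\label{cd}

The first procedure changes an estimate so that its error cannot concentrate on a small set, up to a polynomially small additive term. For $E\subseteq[n]\times\{1,2\}$ define the symmetric multilinear form
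\[
\Lambda_E(q_1,q_2,q_3,q_4)=\int_E\ \sum_{\omega_1,\dots,\omega_4\text{ distinct}}\ \prod_{i=1}^4 (q_i)_{\omega_i}\phi_{\omega_i}.
\]
It plays the role of a fourth cumulant. Put $\chi=\tau^7\eta^{1/8}$.

\begin{algorithm}[ht]
\caption{Cumulant Descent}\label{alg:cd}
\textbf{Input:} $v\in\R^n$ and $K$\qquad\textbf{Output:} $z\in\R^n$
\begin{algorithmic}[1]
\Procedure{CD}{$v,K$}
\State $\Omega\gets\textsc{Prune}(v,K)$
\State $\mathcal C\gets\{z:\ \supp(z)\subseteq\Omega,\ \|z\|_\infty\le K^{-1/2},\ \ex_\tau(\Phi z)\le\eta\}$
\State $z\gets\Proj_{\mathcal C}(v_\Omega)$
\For{$n$ steps}
\State $E_z\gets\{|\Phi z|\le2\tau\}$
\State $g_\omega\gets\Lambda_{E_z}(z,z,z,\one_{\{\omega\}})$ for $\omega\in\Omega$, and $g_\omega\gets0$ otherwise
\If{$\ip{g,z}>2\chi$} $z\gets\Proj_{\mathcal C}(z-\chi g/\|g\|^2)$\EndIf
\EndFor
\State \textbf{return} $z$
\EndProcedure
\end{algorithmic}
\end{algorithm}

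The next lemma says that a single argument supported on the true frequencies makes $\Lambda_E$ small. The other arguments may depend on $S$ in any way.

\begin{lemma}\label{lem:cum}
Let $S$ be $K$-random. With high probability the following holds. Let $\Omega$ be $2K$-thin and let $\mu(\overline E)\le\eta$. Let $q_1,\dots,q_4$ be supported on $\Omega$, with $\|q_i\|_\infty\le2K^{-1/2}$ and $|\Phi q_i|\le4\tau$ on $E$. If $q_4$ is also supported on $S$, then
\[
|\Lambda_E(q_1,q_2,q_3,q_4)|\le C\tau^6\eta^{1/8}.
\]
\end{lemma}
\begin{proof}
Put $M=\eta^{-1/4}$, $\theta=\sqrt{M/K}$, and $Y=(2\tau\sqrt M)^3$. Call a vector a \emph{sketch} if it has at most $4K/M$ non-zero entries, each equal to $\pm2M/\sqrt K$. To a triple of sketches associate
\[
\tilde f=\clip_Y(\Phi\tilde q_1\,\Phi\tilde q_2\,\Phi\tilde q_3),\qquad \Sigma(\tilde f)=\sum_{\omega\in S}\min(|\ip{\tilde f,\phi_\omega}|,\theta).
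\]
For a fixed triple, $\Sigma$ is a sum of independent terms in $[0,\theta]$. So $\E\exp(\Sigma/\theta)\le\exp(2\E\Sigma/\theta)$, and $\E\Sigma\le\eta\sqrt KY$ by \eqref{mean}. There are at most $(2n+1)^{12K/M}$ triples. Therefore, with high probability, all of them satisfy
\begin{equation}\label{sketch}
\Sigma(\tilde f)\le2\eta\sqrt KY+20\theta(K/M)\log n\le C\tau^3\eta^{1/8}\sqrt K .
\end{equation}
Fix such an $S$, and let $\Omega,E,q_i$ be as in the statement.

\emph{Disjoint supports.} Suppose first that the $q_i$ have disjoint supports. Then $\Lambda_E=\ip{f,\Phi q_4}$, where $f=\one_E\,\Phi q_1\,\Phi q_2\,\Phi q_3$. Let $S_4=\supp(q_4)$. For $i\le3$, form $\tilde q_i$ by independently replacing each entry $s$ of $q_i$ by $\operatorname{sign}(s)\,2M/\sqrt K$ with probability $|s|\sqrt K/(2M)$, and by zero otherwise. The new entry has mean $s$ and variance at most $4M/K$, and it is non-zero with probability at most $1/M$. By the Chernoff and Bernstein inequalities, with probability $1-o(1)$ all three $\tilde q_i$ are sketches and $\|\Phi(\tilde q_i-q_i)\|_{L^\infty}\le\tau\sqrt M$. In that case $f'=\one_E\,\Phi\tilde q_1\,\Phi\tilde q_2\,\Phi\tilde q_3$ agrees with $\tilde f$ on $E$, so $\|f'-\tilde f\|\le Y\sqrt\eta$.

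Replacing one factor at a time gives $f'-f=\sum_{i\le3}f_i\,\Phi(\tilde q_i-q_i)$, where $f_i$ is independent of $\tilde q_i$ and $\E\|f_i\|^2\le(16\tau^2+8B^2M)^2\le CM^2$. Since $\supp(q_i)$ and $S_4$ are disjoint subsets of the thin set $\Omega$,
\[
\E\big\|\Phi_{S_4}^*\big(f_i\,\Phi(\tilde q_i-q_i)\big)\big\|^2\le\frac{4M}K\,\E\sum_{\alpha\in\supp(q_i)}\sum_{\omega\in S_4}\ip{f_i,\phi_\alpha\phi_\omega}^2\le C\eta M^3=C\eta^{1/4}.
\]
By Markov's inequality, some triple of sketches has $\|\Phi_{S_4}^*(f-\tilde f)\|\le C\tau^3\eta^{1/8}$. We now use $|s|\le\min(|s|,\theta)+s^2/\theta$, the bounds $|S_4|\le2K$ and $\|f\|\le C\tau^3$, and \eqref{sketch}:
\[
\sum_{\omega\in S_4}|\ip{f,\phi_\omega}|\le\Sigma(\tilde f)+\sqrt{2K}\,\|\Phi_{S_4}^*(f-\tilde f)\|+\frac{\|f\|^2}\theta\le C\tau^6\eta^{1/8}\sqrt K .
\]
As $\|q_4\|_\infty\le2K^{-1/2}$, this proves the bound.

\emph{General supports.} Give each frequency an independent uniform color in $\{1,2,3,4\}$, and let $q_i'$ be the restriction of $q_i$ to color $i$. Then $\Lambda_E(q_1,\dots,q_4)=4^4\,\E\Lambda_E(q_1',\dots,q_4')$. Since $\|q_i\|^2\le8$, Hoeffding's inequality gives $\|\Phi q_i'-\Phi q_i/4\|_{L^\infty}\le\tau$ for all $i$, except with probability $Cn\exp(-\tau^2/C)$. Outside this exceptional event the first case applies. On it, $|\Lambda_E(q'_1,\dots,q'_4)|\le Cn^4$, so its contribution is negligible.
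\end{proof}

\begin{theorem}\label{thm:cd}
Let $S$ be $K$-random. With high probability, for every $u$ supported on $S$ with $\|u\|_\infty\le K^{-1/2}$, every $v\in\R^n$, and every set $U$, the output $z=\mathrm{CD}(v,K)$ satisfies
\[
\|\Phi(z-u)\one_U\|\le C\mu(U)^{\gamma/2}\|v-u\|+n^{-\gamma/70}.
\]
\end{theorem}
\begin{proof}
Assume the conclusions of Lemmas \ref{lem:bou}, \ref{lem:thin}, \ref{lem:sub}, and \ref{lem:cum}. Then $u_\Omega\in\mathcal C$. For an iterate $z$, put $h=z-u_\Omega$ and $E=E_z\cap\{|\Phi u_\Omega|\le2\tau\}$. The definition of $\mathcal C$ gives $\mu(\overline E)\le2\eta^2/\tau^2$ and $\|\Phi h\,\one_{\overline E}\|\le5\eta$.

By inclusion--exclusion, the integrand of $\Lambda$ is $\prod_i\Phi q_i$ plus a fixed linear combination of products indexed by the other partitions of $\{1,2,3,4\}$. A singleton $\{i\}$ contributes the factor $\Phi q_i$. A larger block $b$ contributes $\sum_\omega\prod_{i\in b}((q_i)_\omega\phi_\omega)$, which is at most $C\prod_{i\in b}\|q_i\|$ in absolute value. Since $\|z\|^2\le2$, it follows that
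\begin{gather}
|\Lambda_{E'}(z,z,z,q)|\le C\tau^3\sqrt{\mu(E')}\,\|q\|\qquad\text{for all } q \text{ and } E'\subseteq E_z,\label{ie1}\\
\Lambda_E(h,h,h,h)\ge\frac12\int_E(\Phi h)^4-C\|h\|^4.\label{ie2}
\end{gather}
By \eqref{ie1}, $\|g\|\le C\tau^3$, and replacing $E_z$ by $E$ changes $\ip{g,z}$ and $\ip{g,h}$ by at most $C\tau^3\eta$. Now substitute $z=h+u_\Omega$ and expand. Lemma \ref{lem:cum} applies to every term that contains $u_\Omega$. Hence both $\ip{g,z}$ and $\ip{g,h}$ are within $\chi/2$ of $\Lambda_E(h,h,h,h)$.

Whenever the algorithm updates $z$, we therefore have $\ip{g,h}\ge\chi$, and $\|h\|^2$ decreases by at least $\chi^2/\|g\|^2\ge\eta^{1/4}$. Initially $\|h\|\le\|v-u\|$ and $\|h\|^2\le8$, so there are fewer than $n$ updates. The output thus has $\ip{g,z}\le2\chi$, and \eqref{ie2} gives $\int_E(\Phi h)^4\le C\|v-u\|^4+5\chi$. By H\"older's inequality,
\[
\|\Phi h\,\one_U\|\le C\mu(U)^{1/4}\|v-u\|+2\chi^{1/4}+5\eta,\qquad\text{where } \chi^{1/4}=\tau^{7/4}n^{-\gamma/64}.
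\]
Finally $z-u=h-u_{\overline\Omega}$. Lemma \ref{lem:prune}, \eqref{lp}, and \eqref{e1} bound the contribution of $u_{\overline\Omega}$ by $C\mu(U)^{\gamma/2}\|v-u\|$.
\end{proof}

\section{Sine Descent}\label{sd}

The additive term in Theorem \ref{thm:cd} can hide an attack on polynomially many entries. The second procedure has no additive term, but it needs an accurate starting point and it uses the random signs. For $z\in\R^n$ define the function
\[
m_z=\exp\Big(-\frac12\sum_\omega z_\omega^2\phi_\omega^2\Big).
\]
If $X$ is a centered Gaussian with variance $\sigma^2$, then $\exp(-\sigma^2/2)X$ is the best linear approximation to $\sin X$. The algorithm looks for large coefficients in the corresponding residual.

\begin{algorithm}[ht]
\caption{Sine Descent}\label{alg:sd}
\textbf{Input:} $v\in\R^n$ and $K$\qquad\textbf{Output:} $\bar z\in\R^n$
\begin{algorithmic}[1]
\Procedure{SD}{$v,K$}
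\State $z^{[0]}\gets v$, \ $\theta\gets\epsilon/\sqrt K$, \ $N\gets\lceil\epsilon^{-3/2}\rceil$
\For{$i=0,\dots,N-1$}
\State $\Psi\gets m_{z^{[i]}}\Phi z^{[i]}-\sin(\Phi z^{[i]})$
\State $g\gets\big(\soft_\theta(\Phi^*\Psi)\big)_{\supp(v)}$
\State $z^{[i+1]}\gets z^{[i]}-\epsilon g$
\EndFor
\State \textbf{return} $\bar z=\frac1N\sum_{i<N}z^{[i]}$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{defn}
A \emph{$K$-layer} is a pair $(S,u)$ in which $S$ is $K$-random, $u\in\R^n$ is supported on $S$ with $\|u\|_\infty\le K^{-1/2}$, and the signs of $u$ are independent and uniform given $S$ and the magnitudes $|u_j|$.
\end{defn}

For a $K$-layer and a function $Q$ we write
\[
X=\Phi u,\qquad m=m_u,\qquad \xi=m-\cos X,\qquad A(Q)=mQ-\sin(X+Q)+\sin X .
\]
Note that $\exp(-B^2/2)\le m\le1$ when $|S|\le K$.

\begin{lemma}\label{lem:mix}
With high probability a $K$-layer satisfies
\begin{equation}\label{m0}
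\|\Phi^*(mX-\sin X)\|_\infty\le C\tau\sqrt{\eta/K},\qquad\max_{\alpha\in[n]}\|\Phi^*(m\phi_\alpha^2X)\|_\infty\le\tau/\sqrt K,
\end{equation}
and, for all $0\le\sigma\le1$ and all $Q=\Phi q$ with $\|q\|\le\sigma$ and $\|q\|_0\le K\sigma^2$,
\begin{align}
\|\Phi_S^*(\xi Q)\|&\le\tau\sigma(\sqrt\eta+\sigma^\gamma),\label{m1}\\
\ip{A(Q),Q}&\ge\int mQ(Q-\sin Q)-\tau\sigma^2(\sqrt\eta+\sigma^\gamma).\label{m2}
\end{align}
\end{lemma}
\begin{proof}
Condition on $S$ and the magnitudes, and assume that $S$ is $K$-thin and satisfies \eqref{lp}. Then $m$ is fixed, $\E\sin X=0$, and $\E\cos X=\prod_j\cos(u_j\phi_j)=m+O(1/K)$ at every point. For a function $Y$ of the signs, let $\nabla_jY$ be $Y$ minus its value after sign $j\in S$ is flipped. We use the Efron--Stein inequality $\operatorname{Var}Y\le\sum_j\E(\nabla_jY)^2$ and its moment form \cite[Theorem 2]{BBLM}:
\begin{equation}\label{es}
\|(Y-\E Y)_+\|_{(r)}\le C\sqrt r\,\Big\|\Big(\sum_j(\nabla_jY)_+^2\Big)^{1/2}\Big\|_{(r)}\qquad(r\ge2).
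\end{equation}

\emph{Step 1: concentration.} Let $Y$ be the maximum of $b+\ip{f_1,\cos X}+\ip{f_2,\sin X}$ over a fixed compact family of triples $(b,f_1,f_2)$ with $\|f_1\|_{L^{p'}},\|f_2\|_{L^{p'}}\le L$. A flip replaces $X$ by $X-2u_j\phi_j$. For a maximizing triple, Taylor's formula gives
\[
(\nabla_jY)_+\le2|u_j|\,|\ip{f_2\cos X-f_1\sin X,\phi_j}|+CL/K .
\]
By \eqref{lp}, the sum of the squares is at most $CL^2/K$. Hence
\begin{equation}\label{conc1}
\|(Y-\E Y)_+\|_{(r)}\le CL\sqrt{r/K}.
\end{equation}
In particular, $Y\le\E Y+CL\sqrt{r/K}$ except with probability $\exp(-r)$.

\emph{Step 2: a second moment.} We claim that for every fixed $f$,
\begin{equation}\label{second}
\E\|\Phi_S^*(\xi f)\|^2\le C\eta\|f\|^2 .
\end{equation}
The mean of $\Phi_S^*(\xi f)$ has norm at most $C\|f\|/K$. We have $\nabla_j\xi=2u_j\phi_j\sin X+r_j$ with $|r_j|\le C/K$. So the sum of the variances of the coordinates is at most
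\[
\frac CK\,\E\sum_{j,\omega\in S}\ip{f\sin X,\phi_j\phi_\omega}^2+2\sum_{j\in S}\E\|fr_j\|^2 .
\]
The second sum is at most $C\|f\|^2/K$. The terms with $j\ne\omega$ contribute at most $C\eta\|f\|^2$ because $S$ is thin. Each term with $j=\omega$ has $\E\ip{f\phi_j^2,\sin X}^2\le C\|f\|^2/K$ by \eqref{conc1}. Since $1/K\le\eta$, the claim follows.

\emph{Step 3: proof of \eqref{m0}.} The variable $\ip{m\phi_\alpha^2X,\phi_\omega}$ is a sum of random signs whose coefficients have squared norm at most $B^4/K$, by Bessel's inequality. Hoeffding's inequality and a union bound give the second estimate. For the first, let $Y=\ip{mX-\sin X,\phi_\omega}$, which has mean zero. Taylor's formula gives
\[
\nabla_j(mX-\sin X)=2u_j\phi_j\xi-2u_j^2\phi_j^2\sin X+O(K^{-3/2}),
\]
and therefore
\[
\Big(\sum_j(\nabla_jY)^2\Big)^{1/2}\le\frac C{\sqrt K}\Big(\|\Phi_S^*(\xi\phi_\omega)\|+\max_j|\ip{\phi_j^2\phi_\omega,\sin X}|+K^{-1/2}\Big).
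\]
For any $f$, the norm $\|\Phi_S^*(\xi f)\|$ is the maximum of $\ip{\xi,f\,\Phi d}$ over unit vectors $d$ supported on $S$, so Step 1 applies to it. For $r=2\log n$, \eqref{conc1} and \eqref{second} show that the last bracket has $r$-th moment norm at most $C\sqrt{\eta r}$. Applying \eqref{es} to $\pm Y$ gives $\|Y\|_{(r)}\le Cr\sqrt{\eta/K}$. Markov's inequality and a union bound over $\omega$ give the first estimate.

\emph{Step 4: proof of \eqref{m1} and \eqref{m2}.} We may assume $K\sigma^2\ge1$, since otherwise $q=0$. Increasing $\sigma$ by a factor of at most $\sqrt2$, we may also assume that $k'=K\sigma^2$ is an integer. The admissible vectors $q$ have an $n^{-3}$-net of size at most $n^{Ck'}$. We use Step 1 with $r$ a large constant multiple of $k'\log n$, which allows a union bound over all $k'$ and all net points. The deviation in Step 1 is then at most $CL\sigma\sqrt\tau$.

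Fix a net point and let $Q'=Q\one_{|Q|\le1}$. By \eqref{lp} and \eqref{e2}, $\|\Phi_S^*(\xi(Q-Q'))\|\le C\sigma^{1+\gamma}$. For a unit vector $d$, H\"older's inequality gives $\|Q'\Phi d\|_{L^{p'}}\le\|Q'\|_{L^{2/\gamma}}\le\sigma^\gamma$. Step 1 with $L=\sigma^\gamma$ and \eqref{second} now give
\[
\|\Phi_S^*(\xi Q)\|\le C\sqrt\eta\,\sigma+C\sqrt\tau\,\sigma^{1+\gamma}.
\]
Next,
\[
\ip{A(Q),Q}=\int mQ^2-\ip{Q\sin Q,\cos X}+\ip{Q(1-\cos Q),\sin X}.
\]
Its expectation is $\int mQ(Q-\sin Q)+O(\sigma^2/K)$. By \eqref{e2}, Step 1 applies to its negative with $L=2\sigma^{1+\gamma}$. So it falls below its expectation by at most $C\sqrt\tau\,\sigma^{2+\gamma}$.

All the quantities involved are $C$-Lipschitz in $q$, and $n^{-3}\le\sigma^{2+\gamma}$. Thus the bounds pass from the net to all $q$. The constants are absorbed by replacing $\sqrt\tau$ with $\tau$.
\end{proof}

\begin{theorem}\label{thm:sd}
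Let $(S,u)$ be a $K$-layer. With high probability the following holds for all $0\le\Delta\le\Delta_0$ and all $v$ with $\|v-u\|\le\Delta$ and $|\supp(v)\setminus S|\le K\Delta^2$. The output $\bar z=\mathrm{SD}(v,K)$ satisfies
\[
\|\bar z-u\|\le\|v-u\|+a^3\Delta,\qquad \ex_{2a^3}\big(\Phi(\bar z-u)\big)\le2a^3\Delta .
\]
\end{theorem}
\begin{proof}
Assume $|S|\le K$, \eqref{lp}, and the conclusions of Lemma \ref{lem:mix}. Every iterate is supported on $\supp(v)$. Consider an iterate $z$ for which $h=z-u$ has $\|h\|\le2\Delta$. Write $d=h_S$ and $w=h_{\overline S}$, and let $H,D,W$ be the images of $h,d,w$ under $\Phi$. The vector $w$ consists of the false frequencies, and $\|w\|_0\le K\Delta^2$. Our aim is the inequality
\begin{equation}\label{descent}
\ip{g,h}\ge\mathcal E(W)-C\epsilon\Delta^2,\qquad\text{where }\ \mathcal E(W)=\int mW(W-\sin W)\ge0 .
\end{equation}

\emph{The size of $g$.} We have $\sum_\alpha|z_\alpha^2-u_\alpha^2|\le\|h\|\,\|z+u\|\le5\Delta$. So at every point
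\[
m_z=m-\frac12\sum_\alpha(z_\alpha^2-u_\alpha^2)\,m\phi_\alpha^2+O(\Delta^2).
\]
Substituting this in $\Psi=m_z(X+H)-\sin(X+H)$ gives $\Psi=\Psi_0+A(H)+\Psi_1$, where $\|\Psi_1\|\le C\Delta^2$ and
\[
\Psi_0=mX-\sin X-\frac12\sum_\alpha(z_\alpha^2-u_\alpha^2)\,m\phi_\alpha^2X .
\]
By \eqref{m0}, $\|\Phi^*\Psi_0\|_\infty\le C\tau(\sqrt\eta+\Delta)/\sqrt K\le\theta/2$. Let $G=\Phi^*(A(H)+\Psi_1)$. Since $|A(H)|\le2|H|$, we have $\|G\|\le5\Delta$. If $g_\omega\ne0$, then $G_\omega$ has the same sign as $g_\omega$ and $|G_\omega|\ge|g_\omega|+\theta/2$. With $\sigma=10\Delta/\epsilon$, it follows that
\begin{equation}\label{gfacts}
\|g\|\le5\Delta,\qquad\|g\|_0\le K\sigma^2,\qquad\|g_S\|^2\le\ip{g_S,G}.
\end{equation}
Thus \eqref{m1} and \eqref{m2} apply to both $g_S$ and $w$ with this $\sigma$. Since $\sqrt\eta+\sigma^\gamma\le11\epsilon^9$, their error terms are at most $\epsilon^2\Delta$ and $\epsilon^2\Delta^2$, respectively.

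\emph{The true frequencies.} We have $|A(H)-\xi H|\le2\min(H^2,|H|)$. By \eqref{gfacts}, \eqref{lp}, and \eqref{e2},
\[
\|g_S\|^2\le\ip{\xi\,\Phi g_S,\Phi d}+\ip{\xi W,\Phi g_S}+C\Delta^{2+\gamma}.
\]
Both $d$ and $g_S$ are supported on $S$, so \eqref{m1} bounds each inner product by $C\epsilon^2\Delta^2$. Also $\Delta^\gamma\le\epsilon^{10}$. Therefore $\|g_S\|\le C\epsilon\Delta$ and $|\ip{g,d}|\le C\epsilon\Delta^2$.

\emph{The false frequencies.} On $\supp(v)$ we have $|g_\omega-G_\omega|\le3\theta/2$. Moreover $\theta\|w\|_1\le\theta\sqrt K\Delta\|w\|\le2\epsilon\Delta^2$. Hence $\ip{g,w}\ge\ip{A(H),W}-C\epsilon\Delta^2$. With $V=|W|+|D|$ we have
\[
|A(W+D)-A(W)-\xi D|=\Big|\int_0^D\big(\cos X-\cos(X+W+s)\big)\,ds\Big|\le2|D|\min(1,V).
\]
The integral of this quantity against $|W|$ is at most $2\|D\|_{L^p}\|\min(V,V^2)\|_{L^{p'}}\le C\Delta^{2+\gamma}$. By \eqref{m1}, $|\ip{\xi D,W}|\le2\epsilon^2\Delta^2$. By \eqref{m2}, $\ip{A(W),W}\ge\mathcal E(W)-\epsilon^2\Delta^2$. Together with the bound on $\ip{g,d}$, this proves \eqref{descent}.

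\emph{The iteration.} By \eqref{descent} and \eqref{gfacts},
\[
\|h^{[i+1]}\|^2\le\|h^{[i]}\|^2-2\epsilon\,\mathcal E(W^{[i]})+C\epsilon^2\Delta^2 .
\]
By induction, $\|h^{[i]}\|^2\le\|v-u\|^2+C\sqrt\epsilon\,\Delta^2\le4\Delta^2$ for all $i\le N$. This justifies the assumption on $h$ and gives the first conclusion. Summing over $i$ shows that the average of $\mathcal E(W^{[i]})$ is at most $C\sqrt\epsilon\,\Delta^2$. For real $s$,
\[
10\,s(s-\sin s)\ge\min(s^4,s^2)\ge a^6(|s|-a^3)_+^2,
\]
and the last function is convex. So the average $\bar W$ has $\ex_{a^3}(\bar W)\le C\epsilon^{1/4}a^{-3}\Delta\le a^3\Delta$. The average $\bar D$ satisfies the same bound by \eqref{lp} and \eqref{e3}. Adding the two gives the second conclusion.
\end{proof}

\section{The Recovery Algorithm}\label{rec}

By scaling we assume $R=1$. We multiply $y$, $e$, and $\nu$ by $\sqrt n$ and regard them as functions on $[n]$, which leaves their norms unchanged. Then $y=\bF\hat x+e+\nu$, where $\bF=\sqrt nF$ is a unitary map from $\C^n$ onto $L^2([n])$, and $|e|\ge a$ on $\supp(e)$. For real $q$, the map
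\begin{equation}\label{cx}
f\mapsto\big(f(\cdot,1)+\mathrm i f(\cdot,2)\big)/\sqrt2
\end{equation}
sends $\Phi q$ to $\bF q$. It does not increase the $L^\infty$-norm, and it turns the $L^2$-norm on $U\times\{1,2\}$ into the $L^2$-norm on $U$.

The coefficients of $\hat x$ may have very different sizes, so we split them into layers. Let $\theta_\ell=\sqrt\eta\,a^\ell$ and $K_\ell=8/\theta_\ell^2$. Let $J$ be the least integer with $\theta_J\le n^{-1/2}$, so that $J\le C$. Define
\[
L_0=\soft_{\theta_0},\qquad L_\ell=\clip_{\theta_{\ell-1}}-\clip_{\theta_\ell}\quad(1\le\ell\le J),\qquad L_{J+1}=\clip_{\theta_J}.
\]
These maps are odd and $1$-Lipschitz, and their sum is the identity. For real $v$ and $\mathcal A\in\{\mathrm{CD},\mathrm{SD}\}$, let $\textsc{Clean}(v,\mathcal A)=\sum_{\ell=0}^{J+1}z_\ell$, where
\begin{itemize}
\item $z_0$ is the restriction of $L_0v$ to $\textsc{Prune}(L_0v,K_0)$;
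\item $z_\ell=\frac3a\,\mathcal A\big(\frac a3L_\ell v,K_\ell\big)$ for $1\le\ell\le J$;
\item $z_{J+1}$ is the projection of $L_{J+1}v$ onto $\{z:\|\Phi z\|_{L^\infty}\le\sqrt\eta\}$.
\end{itemize}
For complex $v$ we apply this procedure separately to the real and imaginary parts.

\begin{lemma}\label{lem:clean}
Let $\hat x$ be a $(\gamma,1)$-signal. With high probability the following holds for all $v\in\C^n$ and all $\Delta\ge\|v-\hat x\|$, where $H=\bF(\textsc{Clean}(v,\mathcal A)-\hat x)$.
\begin{enumerate}
\item If $\mathcal A=\mathrm{CD}$, then $\|H\one_U\|\le C\mu(U)^{\gamma/2}\Delta+\Delta_0/100$ for all $U\subseteq[n]$.
\item If $\mathcal A=\mathrm{SD}$ and $\Delta\le\Delta_0$, then $\|H\|\le C\Delta$ and $\ex_{a/4}(H)\le a\Delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
We treat the real parts; the imaginary parts are identical. Put $u_\ell=L_\ell\re\hat x$ and $v_\ell=L_\ell\re v$, so that $\|v_\ell-u_\ell\|\le\Delta$. Let $H_\ell=\Phi(z_\ell-u_\ell)$. For $\ell\le J$, the set $S_\ell=\{\omega:|\hat x_\omega|>\theta_\ell/2\}$ contains $\supp(u_\ell)$ and is $K_\ell$-random by Chebyshev's inequality. There are boundedly many layers, so we may assume that the earlier results hold for all of them.

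\emph{The top layer.} Let $\Omega=\textsc{Prune}(v_0,K_0)$ and $h=(v_0-u_0)_\Omega$. Since $\eta K_0=8$, the dual form of thinness gives $\|\sum_{\alpha\ne\omega}h_\alpha h_\omega\phi_\alpha\phi_\omega\|\le C\|h\|^2$. The diagonal terms of $(\Phi h)^2$ sum to at most $B^2\|h\|^2$, so $\|\Phi h\|_{L^4}\le C\Delta$. We have $z_0-u_0=h-(u_0)_{\overline\Omega}$. Lemma \ref{lem:prune} and \eqref{lp} now give $\|H_0\|_{L^p}\le C\Delta$, so \eqref{e1} and \eqref{e3} apply to $H_0$.

\emph{The middle layers.} For $1\le\ell\le J$ we have $\|u_\ell\|_\infty\le\theta_\ell/a\le3/(a\sqrt{K_\ell})$. By the symmetry of $\hat x$, the pair $(S_\ell,\frac a3u_\ell)$ is a $K_\ell$-layer. In the first case, Theorem \ref{thm:cd} gives
\[
\|H_\ell\one_U\|\le C\mu(U)^{\gamma/2}\Delta+3n^{\beta-\gamma/70}.
\]
For the second case, each $\omega\in\supp(v_\ell)\setminus S_\ell$ has $|v_\omega-\hat x_\omega|>\theta_\ell/2$, so there are at most $K_\ell\Delta^2$ such $\omega$. Theorem \ref{thm:sd} gives $\|H_\ell\|\le2\Delta$ and $\ex_{6a^2}(H_\ell)\le6a^2\Delta$.

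\emph{The bottom layer.} With high probability $\|\hat x\|_0\le2\eta^2n$, so $\|u_{J+1}\|^2\le2\eta^2$. Hoeffding's inequality for the signs gives $\|\Phi u_{J+1}\|_{L^\infty}\le\sqrt\eta$ with high probability. Then $\|H_{J+1}\|\le\Delta$ and $|H_{J+1}|\le2\sqrt\eta$.

Add these estimates using \eqref{cx}. The claims follow because $n^{\beta-\gamma/70}+\sqrt\eta=o(\Delta_0)$ and $a^2+\sqrt\eta=o(a)$.
\end{proof}

The first stage of Algorithm \ref{alg:rec} alternates $\textsc{Clean}$ with hard thresholding of the residual. The second stage discards the entries that disagree with the cleaned estimate, and then lowers the weights of frequencies that can concentrate on those entries.

\begin{algorithm}[ht]
\caption{Recovery}\label{alg:rec}
\textbf{Input:} $y$, normalized as above, and $T\ge1$\qquad\textbf{Output:} $x^\#\in\C^n$
\begin{algorithmic}[1]
\Procedure{Recover}{$y,T$}
\State $v\gets0$, \ $t\gets\lfloor\rho n\rfloor$
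\For{$\lceil\log_2n\rceil$ steps}
\State $z\gets\textsc{Clean}(v,\mathrm{CD})$
\State $v\gets\bF^{-1}\big(y-(y-\bF z)_{h(t)}\big)$
\EndFor
\State $\mathcal B\gets$ the closed ball of radius $\Delta_0/2$ centered at $v$
\For{$T$ steps}
\State $z\gets\textsc{Clean}(v,\mathrm{SD})$
\State $U\gets\{|y-\bF z|>a/2\}$
\State $v'\gets\bF^{-1}\big(y\one_{\overline U}+(\bF z)\one_U\big)$
\State choose $s\in[0,1]^n$ maximizing $\sum_\omega s_\omega|v'_\omega|^2$ subject to $\|\one_U\bF\diag(s)\bF^{-1}\one_U\|\le\rho^{\gamma/2}$
\State $v\gets\Proj_{\mathcal B}(\diag(s)v')$
\EndFor
\State \textbf{return} $v$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
Let $S=\supp(\hat x)$. With high probability, Lemma \ref{lem:clean} holds, $S$ satisfies \eqref{lp}, and $\|\hat x\|\le n$. This event does not involve $e$ or $\nu$, and the rest of the proof is deterministic. We choose $\rho$ small in terms of the constants $C$. In each step, let $\Delta=\|v-\hat x\|$ and $H=\bF(z-\hat x)$, and let $\Delta^+$ be the error after the step.

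\emph{First stage.} The residual is $y-\bF z=e+\nu-H$. Let $e'=(y-\bF z)_{h(t)}$ and $U=\supp(e)\cup\supp(e')$, so that $\mu(U)\le2\rho$. On $U$, the vector $e'$ is at least as close to the residual as $e$ is. Hence $\|e-e'\|\le2\|(\nu-H)\one_U\|$. For small $\rho$, Lemma \ref{lem:clean} gives
\[
\Delta^+=\|e-e'+\nu\|\le3\|\nu\|+\Delta/4+\Delta_0/50 .
\]
Initially $\Delta\le n$. At the end of the stage, therefore, $\Delta\le4\|\nu\|+\Delta_0/10$.

If $\|\nu\|>\Delta_0/10$, every point of $\mathcal B$ is within $10\|\nu\|$ of $\hat x$, and \eqref{mainbound} holds. So suppose $\|\nu\|\le\Delta_0/10$. Then $\hat x\in\mathcal B$, and $\Delta\le\Delta_0$ throughout the second stage.

\emph{Second stage.} Lemma \ref{lem:clean} gives $\|H\|\le C\Delta$ and $\ex_{a/4}(H)\le a\Delta$. By Chebyshev's inequality,
\[
\mu(U)\le\rho+4\|\nu-H\|^2/a^2\le2\rho .
\]
At a point of $\supp(e)\setminus U$ we have $|e|\le3a/4+|\nu|+(|H|-a/4)_+$. Since $|e|\ge a$ there, $|e|\le4|\nu|+4(|H|-a/4)_+$. This is the only use of the lower bound in \eqref{attack}. It gives
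\begin{equation}\label{missed}
\|(e+\nu)\one_{\overline U}\|\le5\|\nu\|+4a\Delta .
\end{equation}

Let $b=v'-\hat x=\bF^{-1}(H\one_U)+\bF^{-1}((e+\nu)\one_{\overline U})$. By the constraint on the weights and \eqref{missed}, every feasible $s$ satisfies
\begin{equation}\label{mask}
\Big(\sum_\omega s_\omega|b_\omega|^2\Big)^{1/2}\le\zeta:=C\rho^{\gamma/4}\Delta+5\|\nu\|+4a\Delta .
\end{equation}
The indicator of $S$ is feasible. Indeed, \eqref{lp} and \eqref{e1}, applied to real and imaginary parts, bound its operator norm in the constraint by $C(2\rho)^\gamma\le\rho^{\gamma/2}$. So $\|b_S\|\le\zeta$. Comparing the optimal $s$ with this indicator gives
\[
\sum_{\omega\in S}(1-s_\omega)|v'_\omega|^2\le\sum_{\omega\notin S}s_\omega|v'_\omega|^2=\sum_{\omega\notin S}s_\omega|b_\omega|^2\le\zeta^2 .
\]
Thus each of the three terms in
\[
\diag(s)v'-\hat x=b_S-\diag(1-s)v'_S+\diag(s)b_{\overline S}
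\]
has norm at most $\zeta$. The projection onto $\mathcal B$ does not increase the error. For small $\rho$ and large $n$ we obtain
\[
\Delta^+\le3\zeta\le\Delta/2+15\|\nu\| .
\]
Iterating this $T$ times proves \eqref{mainbound}.

Each call to $\textsc{Clean}$ runs CD or SD a bounded number of times. Each of those runs takes at most $n$ steps, and every step is an explicit polynomial time computation or a semidefinite program of polynomial size. This gives the running time.
\end{proof}

\section{Basis Pursuit and Iterative Hard Thresholding}\label{bp}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:bp}}]
Here all norms are the usual vector norms. Let $G$ be a subgroup of order $t$ of the group underlying $F$. Then $F^*\one_G$ has $n/t$ non-zero entries, each of modulus $t/\sqrt n$. So $\|F^*\one_G\|_1=\sqrt n$.

For the first part, suppose first that $\lambda t\le\sqrt n$, and take $e=0$. Comparing a minimizer $z$ with the zero vector gives $\|z\|_1\le\lambda\|F\hat x\|_1\le\lambda\sqrt{nk}\le k/2$. So $z-\hat x$ has $\ell_1$-norm at least $k/2$ on $\supp(\hat x)$, and $\|z-\hat x\|_2\ge\sqrt k/2$.

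If $\lambda t>\sqrt n$, take $e=M\one_G$. The objective at $F^*y$ is at most $k+M\sqrt n$. At any $z$ with $\|z-\hat x\|_2\le\sqrt k$ it is at least $\lambda(Mt-\sqrt{nk})$. For large $M$, no such $z$ is a minimizer.

For the second part, again take $e=M\one_G$. IHT starts from zero and performs the updates
\[
\hat x^{[i+1]}=\big(F^*(y-e^{[i]})\big)_{h(k')},\qquad e^{[i+1]}=\big(y-F\hat x^{[i]}\big)_{h(t)} .
\]
The vector $F^*y$ is $k'$-sparse. Hence $e^{[i]}=0$ implies $\hat x^{[i+1]}=F^*y$, which implies $e^{[i+2]}=0$. The claim follows by induction.
\end{proof}

\section{Conclusion}\label{conc}
For typical signals, efficient recovery is not limited by the condition $kt=O(n)$. A spectrum with $n^{1-\gamma}$ non-zero coefficients can be recovered in polynomial time from an adaptive attack on a constant fraction of the entries, for every unitary transform with entries of size $O(n^{-1/2})$. This confirms the suggestion of \cite{DH} that most signals tolerate far larger attacks, although IHT and BP must be replaced to obtain the guarantee.

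The result is asymptotic. We have not optimized $\rho$ or $\beta$, the proof requires very large $n$, and we report no experiments. We also do not know whether exact recovery is possible in polynomial time, in this range of $k$ and $t$, for attacks with arbitrarily small entries. For those attacks we prove only the polynomially small error of Corollary \ref{cor:all}.

\end{document}
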